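\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mov}{\mathrm{mov}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Bandit Control of Unknown Linear Systems\\ with General Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

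\begin{abstract}
We determine the minimax regret for controlling an unknown linear dynamical system under adversarial perturbations and convex costs, when only the incurred cost is revealed. For smooth costs we give an efficient controller with regret $\Ot(T^{3/5})$, improving the $\Ot(T^{3/4})$ bound of Gradu, Hallman and Hazan. More generally, let the costs be $\beta$-smooth and let the adversary see the controls after a delay $\tau$ exceeding the controllability index. The minimax regret is then $\widetilde\Theta(\min\{T^{2/3},(\beta/\tau)^{1/3}T^{2/3}+\beta^{1/5}T^{3/5}\})$, whether or not the system is known. The main tool is a bandit convex optimization algorithm that keeps its square-root regret when an unknown quadratic map distorts its decisions.
\end{abstract}

\section{Introduction}

A controller that learns from interaction may be missing two things: a model of the dynamics, and a description of the cost. Non-stochastic control with bandit feedback treats the case in which both are missing and the environment is adversarial. The state follows
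\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t ,
\end{equation}
and after choosing $u_t$ the controller is told the single number $c_t(x_t,u_t)$.

Gradu, Hallman and Hazan \cite{GHH} proved that expected regret $\Ot(T^{3/4})$ against disturbance action controllers is attainable for convex, Lipschitz and smooth costs, for known and for unknown $(A,B)$. They asked whether the rate can be lowered, possibly to $\sqrt T$. For known systems, Cassel and Koren \cite{CK} obtained $\Ot(T^{2/3})$. The known $\sqrt T$ bounds require strong convexity.

The analyses of \cite{GHH,CK} also need the adversary not to react to the controller's recent exploration. In this paper we find the optimal rate for general convex costs, and its dependence on how quickly the adversary reacts.

\subsection{Our Results}

Our first result concerns the unknown-system setting of \cite{GHH}: a stabilizing gain is given, the system is strongly controllable, and the adversary is oblivious.

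\begin{theorem}[Informal Statement]\label{thm:inf1}
For an \textbf{unknown} system with bounded perturbations and convex, Lipschitz, smooth costs, an efficient controller with bandit feedback guarantees, with high probability,
\[
\Reg=\Ot(\poly(\texttt{natural-parameters})\,T^{3/5}).
\]
Its states and controls are polylogarithmic in $T$. The exponent $3/5$ is optimal.
\end{theorem}

This is one endpoint of a general statement. An adversary has \emph{delay} $\tau$ if it chooses $(w_{t-1},c_t)$ after seeing $u_1,\dots,u_{t-\tau-1}$. Let $k$ be the controllability index.

\begin{theorem}[Informal Statement]\label{thm:inf2}
Let the costs be convex, Lipschitz and $\beta$-smooth, where $1\le\beta\le\infty$. For \textbf{known} systems with $\tau\ge k$, and for \textbf{unknown} systems with $\tau\ge k+1$, the minimax regret is
\[
\widetilde\Theta\Big(\min\Big\{T^{2/3},\ (\beta/\tau)^{1/3}T^{2/3}+\beta^{1/5}T^{3/5}\Big\}\Big).
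\]
The upper bound holds with high probability, and the lower bound holds for every system with $B\ne0$.
\end{theorem}

The formal statements are Theorems \ref{thm:known}, \ref{thm:unknown} and \ref{thm:lower}. For controls of polylogarithmic size, neither condition on $\tau$ can be relaxed (Proposition \ref{prop:threshold}). The bounds are tight in $T,\tau,\beta$ up to logarithms. We do not optimize the polynomial in the other parameters, whose degree is higher than in \cite{GHH}.

\paragraph{Techniques.}
Spending $T^{3/5}$ rounds on identification leaves a model error of order $T^{-3/10}$. Charging this error in every round, as in \cite{HKS,GHH}, would cost $T^{7/10}$. We show instead that its leading effect is to pass the chosen policy through a fixed unknown quadratic map close to the identity. The resulting losses need not be convex. However, the bias they cause is essentially linear in the correlations between past gradients and low-degree monomials of past decisions. Our optimizer earns negative regret whenever these correlations become large, and this keeps the bias harmless.

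To handle memory, we query the optimizer along slow probes that start at hidden random times. A probe that ramps up and down over $\ell$ rounds has excess cost $\Ot(\beta/\ell)$, because the first-order effects of the two ramps cancel. The delay of the adversary limits $\ell$.

\paragraph{Paper outline.}
Section \ref{sec:prelim} fixes notation. Sections \ref{sec:bco} and \ref{sec:mem} give the optimization algorithms. Section \ref{sec:control} states the control problem, which is solved for known systems in Section \ref{sec:known} and for unknown systems in Section \ref{sec:unknown}. Section \ref{sec:lower} proves the lower bounds.

\subsection{Related Work}

\paragraph{Bandit control.}
The closest works are \cite{GHH,CK}, and we use the randomly spaced update schedule of \cite{CK}. Strongly convex smooth costs admit $\Ot(\sqrt T)$ regret \cite{CK,SNH,SSNH,SL}. Against an oblivious adversary, mini-batching \cite{ADT} is the standard route from a $\sqrt T$ bandit algorithm to $T^{2/3}$ regret with memory, so we do not regard the oblivious nonsmooth corner of Theorem \ref{thm:inf2} as new.

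\paragraph{Non-stochastic control and system identification.}
The convex parametrization of policies is due to \cite{ABHKS}. For unknown systems and fully revealed costs, \cite{HKS} obtains $\Ot(T^{2/3})$ regret. Our identification step is a variant of its moment method. Our steering rule is classical deadbeat control; see \cite{Xu} for recent work on tracking counterfactual trajectories.

\paragraph{Bandit convex optimization (BCO).}
Square-root regret is known without memory or distortion \cite{HL,BLE,FHLM}, with the best dimension dependence in \cite{BJLR,HZ}. From these works we take the ideas of shrinking a sampling ellipsoid by estimated curvature and of paying for its enlargement with negative regret. Our estimators come from the divergence theorem, as in \cite{FKM}, and our affine update is related to that of \cite{HZ}. The fixed-point step resembles defensive forecasting \cite{VTS}. Reparametrized convex losses were studied under full information in \cite{GLH}.

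\paragraph{Lower bounds.}
We use the multi-scale random walk of \cite{DDKP}. Suggala et al.\ \cite{SSNH} combined it with an adversary that subtracts an earlier decision of the learner, and proved a $\widetilde\Omega(T^{2/3})$ bound for smooth BCO with memory at constant delay. We extend their construction to control and to all $\tau$ and $\beta$.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean or spectral unless marked otherwise, and $\B$ is the unit ball of $\mathbb R^d$. Throughout, $\delta\in(0,1/2)$, $\tau\in\{0,\dots,T\}$ and $\beta\in[1,\infty]$, where $\beta=\infty$ imposes no smoothness. The notation $\Ot$ hides polynomials in the dimension, the memory lengths, the system parameters and $\log(T/\delta)$. It never hides $\beta$ or $\tau$. Define
\[
\lambda=\max\big\{1,\min\{\tau/\beta,(T/\beta^3)^{1/5}\}\big\},\qquad \alpha=(\lambda T)^{-1/3}.
\]
The rate in Theorem \ref{thm:inf2} is $\Theta(\alpha T)$. Directly from the definitions,
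\begin{equation}\label{eq:facts}
\alpha^3\lambda T=1,\qquad \alpha\lambda^2\le1,\qquad\text{and if }\lambda>1\text{ then }\ \beta\lambda\le\tau\ \text{ and }\ \alpha\beta\lambda^2\le1 .
\end{equation}

\begin{definition}
Let $R=1728d$ and $\K=(R+2)\B$. A function on a Euclidean space is \emph{regular} if it is convex, $1$-Lipschitz, $\beta$-smooth and has absolute value at most $1$ at the origin. A \emph{$\rho$-distortion} is a map $\psi(y)=y+\mathcal E(y)$, where $\mathcal E:\mathbb R^d\to\mathbb R^d$ is polynomial of degree at most two and $\|\mathcal E\|\le\rho$ on $\K$.
\end{definition}

\paragraph{BCO with memory and distortion.}
Fix memory lengths $1\le h\le h'$. In round $t$ the learner plays $y_t\in\K$, with the convention $y_t=y_1$ for $t\le0$. It incurs and observes a number $\hat f_t$ satisfying
\begin{equation}\label{eq:model}
\big|\hat f_t-f_t(\psi(y_{t-h}),\dots,\psi(y_t))\big|\le\alpha+\rho\,\mov_t,\qquad
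\mov_t=\sum_{j=0}^{h'-1}\|y_{t-j}-y_{t-j-1}\| .
\end{equation}
Here $\rho=\alpha\sqrt\lambda$, the map $\psi$ is an unknown $\rho$-distortion, and both $f_t$ and $\tilde f_t(y)=f_t(y,\dots,y)$ are regular. Let $\F_t$ be generated by the learner's random draws through round $t$ and an independent initial $\sigma$-field $\F_0$. Put $\F_t=\F_0$ for $t<0$. We assume that $\psi$ is $\F_0$-measurable, $\hat f_t$ is $\F_t$-measurable, and $f_t$ is $\F_{t-\tau-1}$-measurable. The regret is $\sum_t\hat f_t-\min_{y\in\B}\sum_t\tilde f_t(y)$.

We will use the following concentration bound.

\begin{lemma}\label{lem:conc}
Let $X_t$ be adapted to a filtration $(\F_t)$, with $\E[|X_t|\mid\F_{t-L}]\le\mu$. Suppose any $L$ consecutive values $|X_t|$ sum to at most $a$, where $a\ge L\mu$. With probability $1-\delta$,
\[
\Big|\sum_{t\le T}\big(X_t-\E[X_t\mid\F_{t-L}]\big)\Big|=O\big((\sqrt{a\mu T}+a)\log(1/\delta)\big).
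\]
\end{lemma}
\begin{proof}
Cut time into blocks of length $L$. The centered sum over block $j$ is $\F_{jL}$-measurable and bounded by $2a$. Given $\F_{(j-2)L}$, it has mean zero and variance at most $4a\mu$ times the block length. Apply Freedman's inequality to the even and the odd blocks separately.
\end{proof}

\section{An Algorithm for BCO with Distortion}\label{sec:bco}

We begin with a game of $N$ rounds without memory. Let $U$ be uniform on $\B$, let $V$ be uniform on the unit sphere, and let $Z$ be the equal mixture of the two. In round $i$ the learner holds an affine \emph{query map} $\Psi_i$, and an adversary who knows the past picks a regular $\phi_i$. The learner then draws a fresh copy $Z_i$ of $Z$ and receives any number $Y_i$ with
\[
|Y_i-\phi_i(\psi(\Psi_i(Z_i)))|\le\eps ,
\]
where $\psi$ is a fixed unknown $\rho$-distortion. The algorithm uses the functions
\[
\mathsf g(z)=2d\,z\,\mathbf 1_{\|z\|=1},\qquad
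\mathsf C(z)=2d\,zz^\top\mathbf 1_{\|z\|=1}-2I\,\mathbf 1_{\|z\|<1},\qquad
\Phi(\nu)=\big(1,\tfrac{\nu}{4R}\big)^{\otimes3}\in\mathbb R^{(d+1)^3}.
\]
Let $c$ be a sufficiently large absolute power of $2d\log(4N/\delta)$.

\begin{algorithm}[ht]
\caption{BCO with Distortion}\label{alg:base}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $N,\eps,\delta$. Set $\Delta=c\,\eps N$, $\Lambda=12d\Delta$, $\eta=R/(4\Delta)$
\STATE Initialize $a=0$, $S=I$, and $\hat\Gamma,\hat C,\hat b$ to zero
\FOR{$i=1,2,\dots$}
\STATE let $\nu_i\in R\B$ solve $\nu=-\eta\hat\Gamma\Phi(\nu)$, and put $\Psi_i(z)=a+S(\nu_i+z)$
\STATE draw $Z_i$, receive $Y_i$, and put $\hat g_i=Y_i\mathsf g(Z_i)$, $\hat C_i=Y_i\mathsf C(Z_i)$
\STATE add $\hat g_i\Phi(\nu_i)^\top$ to $\hat\Gamma$, add $\hat C_i$ to $\hat C$, and add $\hat C_i\nu_i$ to $\hat b$
\IF{$\|\hat\Gamma\|_F\ge2\Delta$ or $\tr\hat C\ge4\Lambda$}
\STATE put $J=(1-\frac5{12d})I+\hat C/\Lambda$ and $P=JS^{-1}$
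\STATE replace $a$ by a minimizer of $\|P(y-a)-\hat b/\Lambda\|$ over $y\in\B$, and $S$ by $(I+P^\top P)^{-1/2}$
\STATE reset $\hat\Gamma,\hat C,\hat b$ to zero and begin a new \emph{epoch}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:base}
Suppose $N^{-1/2}\le\eps\le1$ and $\rho\le\max\{\eps,(\eps^3/\beta)^{1/4}\}$. Algorithm \ref{alg:base} has the following properties.
\begin{enumerate}
\item[(i)] Always, $0\prec S\preceq I$, $\Psi_i(\B)\subseteq\K$, and $\sum_{i\le N}\sup_{z\in\B}\|\Psi_{i+1}(z)-\Psi_i(z)\|=O(d\sqrt N)$.
\item[(ii)] With probability $1-\delta$, for all $N'\le N$, $\theta\in[0,1]$ and $y\in\B$,
\[
\sum_{i\le N'}\Big(\E_Z\,\phi_i\big(\psi(\Psi_i(\theta Z))\big)-\phi_i(y)\Big)\le\poly(d,\log(N/\delta))\,\eps N .
\]
\end{enumerate}
\end{theorem}

For $\beta=1$, a distortion of size $N^{-3/8}$ is therefore compatible with regret $\Ot(\sqrt N)$, although treating it as feedback error would cost $N^{5/8}$. We prove an inequality for convex functions, then bound the query maps and the bias of the estimators, and finally sum over epochs. Every summand in (ii) is $O(d)$, so in proving (ii) we may assume $\Delta\le N$.

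\subsection{Notation and basic results}

\begin{lemma}\label{lem:convex}
For a convex Lipschitz $\phi$ on $\mathbb R^d$, let $g=\E\nabla\phi(U)$ and $C=\E[U\nabla\phi(U)^\top]$. Then $g=\E[\phi(Z)\mathsf g(Z)]$ and $C=\E[\phi(Z)\mathsf C(Z)]\succeq0$. For all $z\in\mathbb R^d$ and $\theta\in[0,1]$,
\begin{gather}
\max\{\E\phi(U),\E\phi(\theta Z)\}\le\E\phi(Z)\le\phi(0)+2\tr C,\label{eq:gap}\\
\E\phi(Z)-\phi(z)\le-\ip gz-\|Cz\|+3\tr C.\label{eq:key}
\end{gather}
\end{lemma}
\begin{proof}
The divergence theorem gives $g=d\,\E[\phi(V)V]$ and $C=d\,\E[\phi(V)VV^\top]-\E\phi(U)\,I$. This proves the two identities and the symmetry of $C$. For a unit vector $e$, pair $U$ with its reflection in $e^\perp$. Monotonicity of the derivative along $e$ gives $e^\top Ce\ge0$. Taking the trace gives $\E\phi(Z)=\E\phi(U)+\tr C/(2d)$.

Let $D=\phi(0)-\phi(U)+\ip{\nabla\phi(U)}U\ge0$, so that $\E D=\phi(0)-\E\phi(U)+\tr C\ge0$. With convexity and $\phi(0)\le\E\phi(U)$, this proves \eqref{eq:gap}. Next, the tangent inequality at $U$ reads $\phi(z)\ge\phi(0)-D+\ip{\nabla\phi(U)}z$. Multiply it by $1+\ip eU$, which lies in $[0,2]$ and has mean one, and take expectations:
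\[
\phi(z)\ge\phi(0)-2\E D+\ip gz+e^\top Cz\ge\E\phi(U)-2\tr C+\ip gz+e^\top Cz .
\]
Maximizing over $e$ proves \eqref{eq:key}.
\end{proof}

Let $g_i,C_i$ be these quantities for $\phi_i\circ\Psi_i$, and let $D_i(z)=\phi_i(\psi(\Psi_i(z)))-\phi_i(\Psi_i(z))$. A \emph{segment} is an initial part of an epoch, possibly all of it, within the first $N$ rounds. Unmarked sums below run over a segment. We write $\hat\Gamma,\hat C,\hat b$ for its accumulated sums before any reset, and $C=\sum C_i$, $b=\sum C_i\nu_i$. A segment is \emph{accurate} if each of
\begin{equation}\label{eq:errors}
\sum(\hat g_i-g_i),\quad \sum\ip{\hat g_i-g_i}{\nu_i},\quad \hat C-C,\quad \tr(\hat C-C),\quad \hat b-b,\quad \sum\E_ZD_i(\theta Z)\ \ (0\le\theta\le1)
\end{equation}
has norm at most $\Delta$.

\subsection{Properties of the query maps}

\begin{proof}[Proof of Theorem \ref{thm:base}(i)]
On $R\B$, the map $\Phi$ has norm at most $2$ and is $(1/R)$-Lipschitz. In line 4 we have $\eta\|\hat\Gamma\|_F\le R/2$. Thus $\nu_i$ is the fixed point of a $\frac12$-contraction of $R\B$. Since $a\in\B$ and $0\prec S\preceq I$, we get $\Psi_i(\B)\subseteq\K$ and $|Y_i|=O(d)$.

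As $\Delta\ge c\sqrt N$, one round changes $\hat\Gamma$ (in Frobenius norm) and $\tr\hat C$ by at most $\Delta/\sqrt N$. Within an epoch, contraction then gives $\|\nu_{i+1}-\nu_i\|\le4\eta\Delta/\sqrt N=R/\sqrt N$. A completed epoch lasts at least $\sqrt N$ rounds, and ending it moves the query map by at most $2(R+2)$ on $\B$. Summing proves the claim.
\end{proof}

The same increment bound shows that every segment satisfies
\begin{equation}\label{eq:over}
\|\hat\Gamma\|_F\le3\Delta,\qquad \tr\hat C\le4\Lambda+\Delta,\qquad \sum\|\hat g_i\Phi(\nu_i)^\top\|_F^2\le\Delta^2 .
\end{equation}
The first column of $\hat\Gamma$ is $\sum\hat g_i$. So an accurate segment has $\|\sum g_i\|\le4\Delta$ and $\tr C\le5\Lambda$.

\begin{lemma}\label{lem:shape}
If all earlier epochs are accurate, then $\|S^{-1}\|\le3d\big(1+\min\{N,\sqrt{\beta N/\Delta}\}\big)$.
\end{lemma}
\begin{proof}
Consider an accurate epoch that replaces $S$ by $S'$. Since $\|\hat C-C\|/\Lambda\le1/(12d)$,
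\[
\|S'^{-1}\|\le1+\|P\|\le1+\big(1-\tfrac1{3d}\big)\|S^{-1}\|+\|CS^{-1}\|/\Lambda .
\]
We have $C_iS^{-1}=\E[U\nabla\phi_i(\Psi_i(U))^\top]$, so $\|CS^{-1}\|\le N$. If $\beta<\infty$, the reflection argument applied to the convex function $(\frac\beta2\|\cdot\|^2-\phi_i)\circ\Psi_i$ gives $C_i\preceq\beta S^2$. Hence $\|CS^{-1}\|^2\le\|C\|\,\|S^{-1}CS^{-1}\|\le5\Lambda\beta N$. The lemma follows by induction from $S=I$.
\end{proof}

\subsection{Properties of the estimators}

\begin{lemma}\label{lem:accurate}
With probability $1-\delta$, every segment is accurate.
\end{lemma}
\begin{proof}
Here $\lesssim$ hides a polynomial in $d$ and $\log(N/\delta)$ that does not depend on $c$. Let $\E_i$ denote expectation given the past and $\phi_i$, and let $\tilde g_i=\E_i\hat g_i$. Apply Azuma's inequality entrywise, with a union bound over intervals of rounds. With probability $1-\delta$, on every interval, the sums of $\hat g_i\Phi(\nu_i)^\top$, $\ip{\hat g_i}{\nu_i}$, $\hat C_i$ and $\hat C_i\nu_i$ are within $\lesssim\sqrt N$ of the sums of their conditional means. We work on this event. By \eqref{eq:over}, the matrix $\tilde\Gamma=\sum\tilde g_i\Phi(\nu_i)^\top$ satisfies $\|\tilde\Gamma\|_F\le4\Delta$ on every segment.

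Fix a segment and assume inductively that all earlier epochs are accurate. Let $\omega(z,\nu)$ be affine in $\nu$, with $|\omega|\le1$ on $\B\times R\B$, and let $\theta\in[0,1]$. We claim that
\begin{equation}\label{eq:bias}
\Big|\sum\E_Z\big[D_i(\theta Z)\,\omega(Z,\nu_i)\big]\Big|\lesssim\sqrt{\eps N(\Delta+\tr C)} .
\end{equation}
If $\rho\le\eps$, this follows from $|D_i|\le\eps$ and $\eps N\le\Delta$. Otherwise $\beta\rho^4\le\eps^3$, and therefore $\beta\rho^2\le\eps$. Lemma \ref{lem:shape} and $\Delta\le N$ give $\|S^{-1}\|\lesssim\sqrt{\beta N/\Delta}$.

Write $X=\Psi_i(\theta Z)$. By smoothness, $D_i(\theta Z)$ is within $\beta\rho^2\le\eps$ of $\ip{\nabla\phi_i(X)}{\mathcal E(X)}$. We split
\[
\nabla\phi_i(X)=\big(\nabla\phi_i(X)-S^{-1}g_i\big)+S^{-1}(g_i-\tilde g_i)+S^{-1}\tilde g_i
\]
and bound the three contributions to \eqref{eq:bias}.

\emph{First term.} Let $X_0=\Psi_i(0)$. Smoothness and convexity give
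\[
\|\nabla\phi_i(X)-\nabla\phi_i(X_0)\|^2\le2\beta\big(\phi_i(X)-\phi_i(X_0)-\ip{\nabla\phi_i(X_0)}{X-X_0}\big).
\]
By \eqref{eq:gap}, the right side has mean at most $4\beta\tr C_i$. The same holds with $\Psi_i(U)$ in place of $X$. Since $S^{-1}g_i=\E\nabla\phi_i(\Psi_i(U))$, we get $\E_Z\|\nabla\phi_i(X)-S^{-1}g_i\|\le4\sqrt{\beta\tr C_i}$. By Cauchy--Schwarz, the contribution is at most $4\rho\sqrt{\beta N\tr C}\le4\sqrt{\eps N\tr C}$.

\emph{Second term.} Since $|Y_i-\phi_i(\Psi_i(Z_i))|\le2\rho$, we have $\|g_i-\tilde g_i\|\le4d\rho$. The contribution is
\[
\lesssim N\rho^2\sqrt{\beta N/\Delta}\le\eps N\sqrt{\eps N/\Delta}\le\eps N .
\]

\emph{Third term.} The map $\nu\mapsto\E_Z[\omega(Z,\nu)\,\mathcal E(a+S(\nu+\theta Z))]$ is the same throughout the segment. It is polynomial of degree at most three and bounded by $\rho$ on $R\B$. In the variables $\nu/R$ each of its coefficients is $O(\rho)$: restrict to the at most three variables of a monomial and use equivalence of norms. So the map equals $Q\Phi(\nu)$ for a matrix with $\|Q\|_F\lesssim\rho$. The contribution is
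\[
|\ip{\tilde\Gamma}{S^{-1}Q}_F|\lesssim\Delta\rho\sqrt{\beta N/\Delta}\le\sqrt{\eps N\Delta}.
\]
This proves \eqref{eq:bias}.

Each entry of the first five estimates in \eqref{eq:errors} has the form $\sum Y_i\,\omega(Z_i,\nu_i)$, up to a factor $\poly(d)$. By Lemma \ref{lem:convex}, its target is $\sum\E_Z[\phi_i(\Psi_i(Z))\,\omega(Z,\nu_i)]$. The difference consists of a martingale term, a feedback error of at most $\eps N$, and \eqref{eq:bias} with $\theta=1$. The last quantity in \eqref{eq:errors} is \eqref{eq:bias} with $\omega=1$. Since $\sqrt N\le\eps N=\Delta/c$, all six norms are $\lesssim c^{-1/2}(\Delta+\tr C)$. By the choice of $c$, they are at most $\Delta/2+\tr C/(120d)$. The bound on the fourth, together with \eqref{eq:over}, gives $\tr C\le5\Lambda=60d\Delta$. Hence all six are at most $\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:base}}

\begin{proof}[Proof of part (ii)]
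Assume that all segments are accurate. Fix $y$, $\theta$ and a segment, and put $z=S^{-1}(y-a)$, so that $y=\Psi_i(z-\nu_i)$. By Lemma \ref{lem:convex}, the triangle inequality and accuracy, the segment contributes at most
\begin{align*}
&\Delta+\sum\ip{g_i}{\nu_i-z}-\|Cz-b\|+3\tr C\\
&\qquad\le\sum\ip{\hat g_i}{\nu_i}+5\Delta\|z\|-\|\hat Cz-\hat b\|+15\Lambda+3\Delta .
\end{align*}
By line 4, $\ip{\hat g_i}{\nu_i}$ is $-\eta$ times the inner product of the current $\hat\Gamma$ with its next increment. Expanding the square and using \eqref{eq:over} and $\eta\Delta^2=36\Lambda$, we get
\[
\sum\ip{\hat g_i}{\nu_i}\le\tfrac\eta2\big(\Delta^2-\|\hat\Gamma\|_F^2\big)\le18\Lambda-72\Lambda\,\mathbf 1_{\|\hat\Gamma\|_F\ge2\Delta}.
\]
If the segment is a completed epoch, let $z'=S'^{-1}(y-a')$ for the updated $a',S'$. The point $Pa'$ is the projection of $Pa+\hat b/\Lambda$ onto the convex set $P\B$, which contains $Py$. Therefore
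\[
\|z'\|\le2+\|P(y-a')\|\le2+\|Jz-\hat b/\Lambda\|\le2+(1-5\Delta/\Lambda)\|z\|+\|\hat Cz-\hat b\|/\Lambda .
\]
So the contribution of the segment is at most
\[
\Lambda(\|z\|-\|z'\|)+36\Lambda-72\Lambda\,\mathbf 1_{\|\hat\Gamma\|_F\ge2\Delta}.
\]
For a final unfinished epoch the same holds with $z'=0$.

Among the epochs completed by round $N'$, let $n_1$ end with $\|\hat\Gamma\|_F\ge2\Delta$ and let $n_2$ end otherwise. Initially $\|z\|\le1$, so the total is at most $37\Lambda+36\Lambda(n_2-n_1)$.

To bound $n_2-n_1$, note that accuracy gives $J\succeq(1-\frac1{2d})(I+C/\Lambda)$. Hence $\det J\ge\frac12(1+\tr C/\Lambda)$. This is always at least $1/2$. It is at least $2$ in the $n_2$ epochs, where $\tr C\ge3\Lambda$. Since $\det S'^{-1}\ge\det J\cdot\det S^{-1}$, Lemma \ref{lem:shape} gives $2^{n_2-n_1}\le(6dN)^d$. The total is thus $O(d\Lambda\log(6dN))$.
\end{proof}

\section{An Algorithm for BCO with Memory}\label{sec:mem}

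We return to the model \eqref{eq:model}. If $\lambda\le16h$, we use \emph{short} probes and set $\ell=1$. Otherwise we use \emph{long} probes and set $\ell=\lfloor\beta\lambda/8\rfloor$. In both cases let
\[
r=2\ell+2h-1,\qquad o=\ell+h-1,\qquad p=\min\{\alpha\lambda,1/(2r)\},\qquad N=\lceil2\alpha^{-2}+\log(1/\delta)\rceil .
\]
The profile of a probe is the trapezoid
\[
\theta_j=\max\big\{0,\min\{1,(j+1)/\ell,(r-h-j)/\ell\}\big\},\qquad j\in\mathbb Z .
\]
It is supported on $[0,r-h-1]$, is symmetric on that interval, and equals $1$ on $[o-h,o]$.

\begin{algorithm}[ht]
\caption{BCO with Memory by Random Probes}\label{alg:mem}
\begin{algorithmic}[1]
\STATE Start Algorithm \ref{alg:base} with inputs $N,\delta$ and the tolerance $\eps=\Ot(\alpha)$ of Lemma \ref{lem:read}
\FOR{$t=1,\dots,T$}
\STATE \emph{mark} round $t$ with probability $p$, and independently draw a copy $Z_t$ of $Z$
\STATE set $\chi_t=1$ if $t$ is marked and none of the previous $r-1$ rounds is; otherwise set $\chi_t=0$
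\STATE play $y_t=\Psi^{(t)}(\zeta_t)$, where $\Psi^{(t)}$ is the current query map and $\zeta_t=\sum_{s\le t}\chi_s\theta_{t-s}Z_s$
\STATE if $\chi_s=1$ for $s=t-(r-h-1)$, give Algorithm \ref{alg:base} the draw $Z_s$ and the \emph{reading} $\hat f_{s+o}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mem}
If $\tau\ge h$, Algorithm \ref{alg:mem} has regret $\Ot(\alpha T)$ with probability $1-O(\delta)$.
\end{theorem}

Probes start at least $r$ rounds apart, so a window $[t-h,t]$ meets at most one of them. Let $q=p(1-p)^{r-1}\ge p/2$. For long probes, \eqref{eq:facts} gives $2r\le\beta\lambda\le\tau$ and $p=\alpha\lambda$. For short probes, $r=2h+1$ and $o=h$. In both cases
\begin{equation}\label{eq:par}
o\le\tau,\qquad\lambda=\Ot(\ell),\qquad r\le1/q=\Ot(\alpha^2T),\qquad pT\le\alpha^{-2}.
\end{equation}
By a Chernoff bound, at most $N$ rounds are marked, except with probability $\delta$. All losses on $\K$ are $\Ot(1)$. For the analysis we continue the game after round $T$ with zero losses.

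\subsection{Properties of the probes}

\begin{lemma}\label{lem:read}
The readings form an instance of the game of Section \ref{sec:bco}, with losses $\tilde f_{s+o}$ and a tolerance satisfying $\alpha\le\eps=\Ot(\alpha)$. If $\eps\le1$, the hypotheses of Theorem \ref{thm:base} hold.
\end{lemma}
\begin{proof}
Since $o\le\tau$, the function $f_{s+o}$ is $\F_{s-1}$-measurable, so it is fixed before $Z_s$ is drawn. At $t=s+o$ we have $y_{t-h}=\dots=y_t=\Psi^{(s)}(Z_s)$. If $\ell\ge h'$, then $\mov_t\le h'/\ell$. Otherwise $\ell$ and $\mov_t$ are both $\Ot(1)$. Either way $\mov_t=\Ot(1/\lambda)$, so the error in \eqref{eq:model} is $\Ot(\alpha)$. Finally, $\eps\ge\alpha\ge N^{-1/2}$. If $\lambda=1$, then $\rho=\alpha$. If $\lambda>1$, then $\beta\rho^4=\alpha^4\beta\lambda^2\le\alpha^3$ by \eqref{eq:facts}.
\end{proof}

If $\eps>1$, Theorem \ref{thm:mem} is trivial, so assume $\eps\le1$. Let $F_t(y_0,\dots,y_h)=f_t(\psi(y_0),\dots,\psi(y_h))$. On $\K^{h+1}$ this function is $\Ot(1)$-Lipschitz and has an $\Ot(\beta)$-Lipschitz gradient. For $t>2r$, freeze the query map at $\bar\Psi_t=\Psi^{(t-2r)}$ and define
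\[
\bar F_t=F_t\big(\bar\Psi_t(\zeta_{t-h}),\dots,\bar\Psi_t(\zeta_t)\big),\qquad
V_t(\theta)=\E_Z\,\tilde f_t\big(\psi(\bar\Psi_t(\theta Z))\big).
\]
The first $2r$ rounds contribute $\Ot(\alpha T)$ to the regret. For the rest of this section, sums run over $2r<t\le T$.

\begin{lemma}\label{lem:freeze}
With probability $1-2\delta$, there are at most $N$ marks, $\sum_t|\hat f_t-\bar F_t|=\Ot(\alpha T)$, and
\begin{equation}\label{eq:sampled}
\sum_t\chi_{t-o}\big(V_t(\theta)-\tilde f_t(y)\big)\le\Ot(1/\alpha)\qquad\text{for all }\theta\in[0,1],\ y\in\B .
\end{equation}
\end{lemma}
\begin{proof}
With at most $N$ marks, the path length of $(y_t)$ is at most $2N+O(d\sqrt N)$. So the errors in \eqref{eq:model} sum to $\alpha T+\Ot(\rho N)$. This is $\Ot(\alpha T)$ because $\rho/\alpha^2=\alpha\lambda^{3/2}\cdot\alpha T\le\alpha T$. Each update of the query map affects the freezing in at most $2r$ rounds. By Theorem \ref{thm:base}(i), freezing therefore costs $\Ot(r\sqrt N)=\Ot(\alpha T)$.

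Theorem \ref{thm:base}(ii) gives \eqref{eq:sampled} with $\Psi^{(t)}$ in place of $\bar\Psi_t$ and with the first $2r$ rounds included. Any $2r$ consecutive rounds contain at most two readings. Dropping the early readings and freezing the map thus changes the sum by $\Ot(\sqrt N)=\Ot(1/\alpha)$.
\end{proof}

\begin{lemma}\label{lem:cancel}
For long probes there is a fixed probability measure $\pi$ on $[0,1]$ such that
\[
\E[\bar F_t\mid\F_{t-2r}]\le\int V_t\,d\pi+\Ot(\alpha).
\]
\end{lemma}
\begin{proof}
Condition on $\F_{t-2r}$. This fixes $\bar\Psi_t$, and it fixes $F_t$ because $2r\le\tau$. The events $\{\chi_{t-j}=1\}$, $0\le j<r$, are disjoint, have probability $q$ each, and are independent of the draws $Z_{t-j}$. If none of them occurs, then $\bar F_t=V_t(0)$.

For $\mathbf s\in[0,1]^{h+1}$ let $\Xi(\mathbf s)=\E_ZF_t(\bar\Psi_t(s_0Z),\dots,\bar\Psi_t(s_hZ))$. Given $\chi_{t-j}=1$, the mean of $\bar F_t$ is $\Xi(\mathbf s_j)$, where $\mathbf s_j=(\theta_{j-h},\dots,\theta_j)$. Write $\mathbf s_j=\bar\theta_j\mathbf 1+\mathbf e_j$, with $\bar\theta_j$ the average entry. Then $\|\mathbf e_j\|=\Ot(1/\ell)$ and $\Xi(\bar\theta_j\mathbf 1)=V_t(\bar\theta_j)$.

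By symmetry of the profile, $\mathbf s_{r-1-j}$ is $\mathbf s_j$ reversed. If $\mathbf s_j$ is an arithmetic progression, its reversal is $\bar\theta_j\mathbf 1-\mathbf e_j$, and smoothness gives
\[
\Xi(\mathbf s_j)+\Xi(\mathbf s_{r-1-j})\le2V_t(\bar\theta_j)+\Ot(\beta/\ell^2).
\]
The trapezoid has four corners, so at most $4h$ windows are not progressions. For these, $\Xi(\mathbf s_j)\le V_t(\bar\theta_j)+\Ot(1/\ell)$.

Let $\pi$ put mass $q$ on each $\bar\theta_j$ and the remaining mass on $0$. The total excess is $q\,\Ot(r\beta/\ell^2+1/\ell)=\Ot(p/\lambda)=\Ot(\alpha)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mem}}

\begin{proof}
It suffices to treat comparators $y$ in a $(1/T)$-net of $\B$ with at most $(3T)^d$ points. We apply Lemma \ref{lem:conc} with a union bound over this net.

\emph{Long probes.} Put $Q_t=\int V_t\,d\pi-\tilde f_t(y)$, which is $\F_{t-2r}$-measurable. Apply Lemma \ref{lem:conc} to $\chi_{t-o}Q_t$, with $L=2r$, $a=\Ot(1)$ and $\mu=\Ot(p)$. Together with \eqref{eq:sampled}, it gives
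\[
q\sum_tQ_t\le\sum_t\chi_{t-o}Q_t+\Ot(\sqrt{pT}+1)\le\Ot(1/\alpha).
\]
By \eqref{eq:par}, $\sum_tQ_t\le\Ot(\alpha T)$. Next apply Lemma \ref{lem:conc} to $\bar F_t$, with $L=2r$, $a=\Ot(r)$ and $\mu=\Ot(1)$. By Lemma \ref{lem:cancel},
\[
\sum_t\big(\bar F_t-\tilde f_t(y)\big)\le\sum_tQ_t+\Ot(\alpha T+\sqrt{rT}+r)\le\Ot(\alpha T).
\]

\emph{Short probes.} Put $Q_t=V_t(0)-\tilde f_t(y)$. Let $\iota_t$ indicate that none of the $r-1$ rounds before $t-h$ is marked. Both are $\F_{t-h-1}$-measurable, and $\E[\chi_{t-h}Q_t\mid\F_{t-h-1}]=p\,\iota_tQ_t$. Lemma \ref{lem:conc} with $L=h+1$ and \eqref{eq:sampled} give $\sum_t\iota_tQ_t\le\Ot(\alpha T)$ as above. Unless $[t-2r,t]$ contains a mark, $\bar F_t-\tilde f_t(y)=\iota_tQ_t$. The number of exceptional rounds is at most $(2r+1)N=\Ot(\alpha\lambda T)=\Ot(\alpha T)$.

In both cases, Lemma \ref{lem:freeze} lets us replace $\bar F_t$ by $\hat f_t$.
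\end{proof}

\section{Application to Online Control of LDS}\label{sec:control}

Consider \eqref{eq:lds} with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $B\ne0$. We set $x_0=0$, $u_0=0$, and all signals vanish at negative times. In round $t\ge1$, an adversary of delay $\tau$ picks $(w_{t-1},c_t)$ as a function of $u_1,\dots,u_{t-\tau-1}$ and its own randomness. The controller sees $x_t$, picks $u_t$, and sees $c_t(x_t,u_t)$. The oblivious case is $\tau=T$.

\paragraph{Assumptions.}
We assume $\|w_t\|\le W$. Each $c_t$ is convex, $G$-Lipschitz and $\beta$-smooth, with $|c_t(0,0)|\le G$.\footnote{Costs with growing gradients, such as quadratics, are also covered. The infimal convolution of $c_t$ with $G\|\cdot\|$ is $G$-Lipschitz, keeps the smoothness of $c_t$, and equals $c_t$ wherever $\|\nabla c_t\|\le G$. Our trajectories stay in a ball whose radius does not depend on $G$.} The controller is given a gain $K$ such that $\bar A=A-BK$ satisfies $\|\bar A^j\|\le\kappa^2(1-\gamma)^j$ for all $j\ge0$. Here $0<\gamma\le1/2$ and $\|A\|,\|B\|,\|K\|\le\kappa$. It also knows these bounds, $T$ and $\tau$. Writing $v_t=u_t+Kx_t$, we have $x_{t+1}=\bar Ax_t+Bv_t+w_t$.

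Let $\mathcal C_j=[B,\bar AB,\dots,\bar A^{j-1}B]$, and let $\mathcal R$ be the range of $\mathcal C_n$. The least $k$ for which $\mathcal C_k$ has range $\mathcal R$ is the \emph{controllability index}. Our upper bounds hold for any $k$ with this property.

\paragraph{Comparator class.}
The disturbance action controller $M=(M^{[i]})_{i\ge1}$ plays $v_t=(M*w)_t:=\sum_iM^{[i]}w_{t-i}$. As in \cite{GHH}, the class $\mathcal M$ consists of those of length $H$ with $\|M^{[i]}\|\le\kappa_M(1-\gamma)^i$, for a given $\kappa_M>0$.

Our controllers use a larger class. Let $H'=\max\{H,\lceil2\gamma^{-1}\log T\rceil\}$ and $d=H'mn$. We identify $y\in\mathbb R^d$, viewed as $H'$ matrices, with the policy whose $i$th coefficient is $\sqrt d\,\kappa_M(1-\gamma)^i$ times the $i$th matrix. Under this identification, $\mathcal M\subseteq\B$.

\paragraph{Performance metric.}
Let $(x_t(M),u_t(M))$ be the trajectory of $M$ under the realized perturbations. It is affine in $M$. We define
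\[
\Reg=\sum_{t=1}^Tc_t(x_t,u_t)-\min_{M\in\mathcal M}\sum_{t=1}^Tc_t(x_t(M),u_t(M)).
\]
From now on, $\Ot$ hides polynomials in $n,m,k,H,W,G,\kappa,\kappa_M,1/\gamma,\|\mathcal C_k^\dagger\|$ and $\log(T/\delta)$.

\section{Non-stochastic control of known systems}\label{sec:known}

After a change of policy, we steer the state onto the trajectory of the new policy in $k$ steps. Let $L_{k-1},\dots,L_0$ be the $m\times n$ blocks of $-\mathcal C_k^\dagger\bar A^k$, from top to bottom. Given policies $y_1,y_2,\dots$, with $y_s=y_1$ for $s\le0$, the \emph{steering rule} is
\begin{equation}\label{eq:steer}
v_t=(y_t*w)_t+\sum_{j=0}^{k-1}L_je_{t-j},\qquad
e_s=x_s(y_{s-1})-x_s(y_s)=\sum_{i\ge1}\bar A^{i-1}B\big((y_{s-1}-y_s)*w\big)_{s-i}.
\end{equation}

\begin{algorithm}[ht]
\caption{Probing Controller}\label{alg:control}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bar A,B,K$ and a scale $G'=\Ot(1)$. Start Algorithm \ref{alg:mem} with $h=k$ and $h'=2H'+k$
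\FOR{$t=1,\dots,T$}
\STATE observe $x_t$ and compute $w_{t-1}=x_t-\bar Ax_{t-1}-Bv_{t-1}$
\STATE get $y_t$ from Algorithm \ref{alg:mem}, compute $v_t$ by \eqref{eq:steer}, and play $u_t=-Kx_t+v_t$
\STATE return $\hat f_t=c_t(x_t,u_t)/G'$ to Algorithm \ref{alg:mem}
\ENDFOR
\end{algorithmic}
\end{algorithm}

A round needs only matrix operations in dimension $\poly(d)$, the fixed point of a $\frac12$-contraction, and at most one least-squares problem over a ball.

\begin{theorem}\label{thm:known}
If $\tau\ge k$, Algorithm \ref{alg:control} keeps $\|x_t\|,\|u_t\|=\Ot(1)$ and has $\Reg\le\Ot(\alpha T)$ with probability $1-O(\delta)$.
\end{theorem}
\begin{proof}
Let $N_0=I$ and $N_{j+1}=\bar AN_j+BL_j$. Then $N_k=(I-\mathcal C_k\mathcal C_k^\dagger)\bar A^k$ vanishes on the invariant subspace $\mathcal R$, which contains every $e_s$. We claim that
\begin{equation}\label{eq:state}
x_t=x_t(y_t)+\sum_{j=0}^{k-1}N_je_{t-j}.
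\end{equation}
This holds for $t=1$. If it holds at $t$, then $x_{t+1}=x_{t+1}(y_t)+\sum_{j<k}N_{j+1}e_{t-j}$. Substituting $x_{t+1}(y_t)=x_{t+1}(y_{t+1})+e_{t+1}$ proves it at $t+1$.

By \eqref{eq:steer} and \eqref{eq:state}, $(x_t,u_t)=\mathcal Z_t(y_{t-k},\dots,y_t)$ for an affine map $\mathcal Z_t$. Its coefficients are $\Ot(1)$ and depend only on $w_0,\dots,w_{t-1}$. Moreover $\mathcal Z_t(M,\dots,M)=(x_t(M),u_t(M))$.

Let $f_t=c_t\circ\mathcal Z_t/G'$. For a sufficiently large $G'=\Ot(1)$, both $f_t$ and $\tilde f_t$ are regular. Place the adversary's randomness in $\F_0$. By induction $u_s$ is $\F_s$-measurable, so $f_t$ is $\F_{t-\tau-1}$-measurable. Theorem \ref{thm:mem} now applies with $\psi$ the identity.
\end{proof}

\begin{remark}
The dependence on $\|\mathcal C_k^\dagger\|$ is needed only for short delays. With all $L_j=0$, identity \eqref{eq:state} holds with $N_j=\bar A^j$ and the sum over all $j\ge0$. Truncating at $j<H'$ changes the cost by $\Ot(1/T)$, which \eqref{eq:model} tolerates after scaling. So for $\tau\ge H'$ we may take $h=H'$, and no controllability parameter enters.
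\end{remark}

\section{Non-stochastic control of unknown systems}\label{sec:unknown}

We now withhold $(A,B)$ and make the controllability assumption of \cite{HKS,GHH}.

\begin{assumption}\label{ass:ctrl}
The matrix $\mathcal C_k$ has full row rank and $\|(\mathcal C_k\mathcal C_k^\top)^{-1}\|\le\kappa$. The controller knows $k$.
\end{assumption}

\subsection{System identification via instrumental variables}

For $T_0$ rounds, play $v_t=\xi_t$ with independent uniform $\xi_t\in\{\pm1\}^m$. Let $\Theta=[\bar A\ B]$, $z_t=(x_t,\xi_t)$ and $\bar\xi_t=(\xi_{t-1},\dots,\xi_{t-k},\xi_t)$. With sums over $k<t\le T_0$, set
\begin{equation}\label{eq:iv}
[\hat A\ \hat B]=\hat\Theta=\Big(\sum x_{t+1}\bar\xi_t^\top\Big)\Big(\sum z_t\bar\xi_t^\top\Big)^\dagger .
\end{equation}
Note that $\hat A$ estimates the closed-loop matrix $\bar A$.

\begin{lemma}\label{lem:id}
If $\tau\ge k+1$ and $T_0$ exceeds a threshold of size $\Ot(1)$, then $\|\hat\Theta-\Theta\|=\Ot(T_0^{-1/2})$ with probability $1-\delta$.
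\end{lemma}
\begin{proof}
Condition on $\xi_1,\dots,\xi_{t-k-1}$ and the adversary's randomness. This fixes $x_{t-k}$ and $w_{t-k},\dots,w_t$, and leaves $\bar\xi_t$ uniform. Since $x_t=\bar A^kx_{t-k}+\sum_{j=1}^k\bar A^{j-1}(B\xi_{t-j}+w_{t-j})$, the conditional mean of $z_t\bar\xi_t^\top$ is $\mathrm{diag}(\mathcal C_k,I)$. That of $w_t\bar\xi_t^\top$ is zero.

All entries are $\Ot(1)$, so Lemma \ref{lem:conc} with $L=k+1$ bounds the deviations of both sums by $\Ot(\sqrt{T_0})$. Above the threshold, $\sum z_t\bar\xi_t^\top$ therefore has full row rank and a pseudo-inverse of norm $\Ot(1/T_0)$. Finally, $\hat\Theta-\Theta=(\sum w_t\bar\xi_t^\top)(\sum z_t\bar\xi_t^\top)^\dagger$.
\end{proof}

\subsection{The algorithm and regret guarantee}

\begin{algorithm}[ht]
\caption{Probing Controller with System Identification}\label{alg:unknown}
\begin{algorithmic}[1]
\STATE \textbf{Phase 1:} play random signs for $T_0$ rounds and compute \eqref{eq:iv}
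\STATE \textbf{Phase 2:} restart the clock, treat the current state as $w_0$, and run Algorithm \ref{alg:control} with $(\hat A,\hat B)$ in place of $(\bar A,B)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unknown}
Suppose Assumption \ref{ass:ctrl} holds and $\tau\ge k+1$. For a suitable $T_0=\Ot(\alpha T)$, with probability $1-O(\delta)$, Algorithm \ref{alg:unknown} keeps $\|x_t\|,\|u_t\|=\Ot(1)$ and has
\[
\Reg\le\Ot(\alpha T)=\Ot\Big(\min\big\{T^{2/3},\,(\beta/\tau)^{1/3}T^{2/3}+\beta^{1/5}T^{3/5}\big\}\Big).
\]
\end{theorem}

The proof rests on the next lemma, which shows that model error acts as a distortion. Time is measured on the restarted clock. The map $\mathcal Z_t$ is the one from the proof of Theorem \ref{thm:known}, formed with the \emph{true} system and perturbations.

\begin{lemma}\label{lem:distort}
Suppose $\|\hat\Theta-\Theta\|\le\rho_0$, where $1/\rho_0$ exceeds a threshold of size $\Ot(1)$. There is an $\Ot(\rho_0)$-distortion $\psi$, determined by $\Theta$ and $\hat\Theta$, such that for every sequence $y_t\in\K$, Phase 2 has $\|x_t\|,\|u_t\|=\Ot(1)$ and
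\[
\big\|(x_t,u_t)-\mathcal Z_t(\psi(y_{t-k}),\dots,\psi(y_t))\big\|\le\Ot(\rho_0)\,(\rho_0+1/T+\mov_t).
\]
\end{lemma}
\begin{proof}
Hats denote quantities computed from the estimated model.

\emph{Boundedness.} Expanding the power gives $\|\hat A^j\|\le\kappa^2(1-\gamma+\kappa^2\rho_0)^j\le\kappa^2(1-\gamma/2)^j$. Telescoping then gives $\sum_j\|\hat A^j-\bar A^j\|=\Ot(\rho_0)$. By Assumption \ref{ass:ctrl}, the map $X\mapsto X^\top(XX^\top)^{-1}$ is $\Ot(1)$-Lipschitz near $\mathcal C_k$, so $\|\hat L_j-L_j\|=\Ot(\rho_0)$. With $[E_A\ E_B]=\Theta-\hat\Theta$, the recovered perturbations are
\begin{equation}\label{eq:what}
\hat w_t=w_t+E_Ax_t+E_Bv_t .
\end{equation}
Let $Y=\max_t\|(x_t,v_t)\|$. The steering rule and the stability of $\bar A$ give $Y\le\Ot(1)(1+\rho_0Y)$. Hence $Y=\Ot(1)$ and $\|\hat w_t-w_t\|=\Ot(\rho_0)$.

\emph{The distortion.} Substituting $x_t=\sum_{i\ge1}\bar A^{i-1}(Bv_{t-i}+w_{t-i})$ into \eqref{eq:what} gives
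\[
\hat w=w+D_1*w+D_2*v .
\]
Here $D_1^{[0]}=0$, $D_2^{[0]}=E_B$, and for $i\ge1$, $D_1^{[i]}=E_A\bar A^{i-1}$ and $D_2^{[i]}=E_A\bar A^{i-1}B$. Let $\mathcal E(y)$ consist of the coefficients $1,\dots,H'$ of the matrix sequence
\[
y*D_1+y*D_2*y ,
\]
and let $\psi(y)=y+\mathcal E(y)$. For $y\in\K$, the $i$th coefficients of $y*D_1$, $y*D_2$ and $y*D_2*y$ have norm $\Ot(\rho_0)\,i^2(1-\gamma)^i$. Their Lipschitz constants in $y$ obey the same bound. In the weighted coordinates of Section \ref{sec:control}, $\mathcal E$ is therefore quadratic, $\Ot(\rho_0)$-bounded and $\Ot(\rho_0)$-Lipschitz on $\K$. By the choice of $H'$, the coefficients beyond $H'$ of all three sequences have total norm $\Ot(\rho_0/T)$.

\emph{Comparison.} Let $(x^\circ,v^\circ)$ be the trajectory of the exact rule \eqref{eq:steer} under the policies $\psi(y_s)$ and the same perturbations. Its state and control at time $t$ are $\mathcal Z_t(\psi(y_{t-k}),\dots,\psi(y_t))$. Fix $t$, let $\mu=\rho_0+1/T+\mov_t$, and take $s\in[t-H',t]$.

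The policies $y_{t-h'},\dots,y_t$ are within $\mov_t$ of one another. So for $s'\in[s-H',s]$, the correction terms in round $s'$ are $\Ot(\mov_t)$, and $v_{s'}=(y_s*w)_{s'}+\Ot(\mu)$. Consequently
\[
(y_s*\hat w)_s=(y_s*w)_s+(y_s*D_1*w)_s+(y_s*D_2*v)_s=(\psi(y_s)*w)_s+\Ot(\rho_0\mu).
\]
A correction term $\hat L_j\hat e_{s-j}$ is linear in $y_{s-j-1}-y_{s-j}$. Removing all its hats and replacing each $y$ by $\psi(y)$ changes it by $\Ot(\rho_0)\|y_{s-j-1}-y_{s-j}\|$. Hence $\|v_s-v_s^\circ\|=\Ot(\rho_0\mu)$ for $s\in[t-H',t]$.

Since $t$ was arbitrary and $\mu=\Ot(1)$, we also have $\|v_s-v^\circ_s\|=\Ot(\rho_0)$ for all $s$. In $x_t-x_t^\circ=\sum_{i\ge1}\bar A^{i-1}B(v_{t-i}-v^\circ_{t-i})$, the terms $i\le H'$ thus contribute $\Ot(\rho_0\mu)$, and the others contribute $\Ot(\rho_0/T)$. The bound for $u_t=v_t-Kx_t$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
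Phase 1 contributes $\Ot(T_0)$ to the regret, which also settles the case $T_0\ge T$. By \eqref{eq:facts}, $\rho=\alpha\sqrt\lambda$ equals $(\alpha T)^{-1/2}$, and $\rho^2\le\alpha$. Take $T_0=\lceil c'\alpha T\rceil$ for a sufficiently large $c'=\Ot(1)$. By Lemma \ref{lem:id}, this makes $\rho_0$ smaller than $\rho$ by any prescribed factor $\Ot(1)$.

Condition on a successful Phase 1 and include it in $\F_0$. Pad Phase 2 to $T$ rounds with zero costs, and let $f_t=c_t\circ\mathcal Z_t/G'$. This function involves only the true perturbations, so it is $\F_{t-\tau-1}$-measurable, even though $\hat w$ depends on recent controls. By Lemma \ref{lem:distort}, $\psi$ is an $\F_0$-measurable $\rho$-distortion and \eqref{eq:model} holds. Theorem \ref{thm:mem} bounds the regret against the restarted policies by $\Ot(\alpha T)$.

A policy in $\mathcal M$ and its restarted copy apply the same $v_t$ after $H$ rounds. From then on their states converge geometrically, so their total costs in Phase 2 differ by $\Ot(1)$.
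\end{proof}

\begin{remark}
For a bound in expectation, take $\delta=1/T$ and switch permanently to $u_t=-Kx_t$ if a control would exceed the bound of Theorem \ref{thm:unknown}. The regret is then $\Ot(T)$ on every outcome.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Constants in this section may depend on the system and on $G,W,\kappa_M$, but not on $T,\tau,\beta$. Each cost below is to be divided by such a constant so that it meets our assumptions. Let $\mathsf h_\beta(z)$ equal $\beta\|z\|^2/2$ for $\|z\|\le1/\beta$ and $\|z\|-1/(2\beta)$ otherwise, with $\mathsf h_\infty=\|\cdot\|$. This function is convex, $1$-Lipschitz and $\beta$-smooth, and $\mathsf h_\beta(z)\ge\frac12\min\{\|z\|,\beta\|z\|^2\}$.

Fix $w$ with $\|w\|=W$. For a unit vector $e\in\mathbb R^m$, let $M^\pm\in\mathcal M$ have first coefficient $\pm\kappa_M(1-\gamma)ew^\top/W$ and all other coefficients zero.

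\begin{theorem}\label{thm:lower}
For every system as in Section \ref{sec:control}, every $\tau\ge1$ and every controller, even one that knows the system, some adversary of delay $\tau$ forces $\E\,\Reg\ge\Omega(\alpha T/\log T)-O(1)$.
\end{theorem}
\begin{proof}
\emph{Construction.} Let $w_t=w$ for all $t\ge0$, and choose $e$ with $Be\ne0$. The states $x_t(M^\pm)$ converge geometrically to distinct points $x^\pm$. Put $g_\pm(x)=\mathsf h_1(x-x^\pm)$ and $\varphi=(g_+-g_-)/2$. Then $\varphi$ is $1$-Lipschitz and $|\varphi|\le a_0:=\|x^+-x^-\|/2$. By convexity, $g_++g_-\ge2a_1$ for $a_1=\mathsf h_1(a_0)>0$. Write $\varphi_t=\varphi(x_{\max\{t,1\}})$.

Let $L=\lceil\log_2T\rceil+1$ and $\eps=c\,\alpha/L$, where $c\in(0,1)$ is now a small constant. Let $\ell$ be the least power of two that is at least $\min\{\tau,\beta^{2/5}T^{1/5}\}$. Then $\ell/\beta\le2\lambda$. The adversary draws a uniform sign $\sigma$ and independent $\zeta_t\sim\mathcal N(0,1/(16L^2))$, and uses
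\[
c_t(x,u)=\mathsf h_\beta(Ax+Bu+w-x)+\eps g_\sigma(x)+o_t .
\]
The offsets start from $o_0=-\eps\sigma\varphi_0$ and are defined as follows.
\begin{itemize}
\item If $\ell\nmid t$, let $t'$ be $t$ minus the largest power of two dividing $t$, and set $o_t=o_{t'}+\zeta_t$.
\item If $\ell\mid t$, let $t'=t-\tau$, and set $o_t=-\eps\sigma\varphi_{t'}+\zeta_t$.
\end{itemize}
This adversary has delay $\tau$, because $x_{t-\tau}$ is determined by $u_1,\dots,u_{t-\tau-1}$. Each $o_t$ is a term of size at most $a_0$ plus at most $L$ of the Gaussians. So with probability at least $1-2Te^{-8L}\ge7/8$, all offsets satisfy $|o_t|\le a_0+1$. The actual adversary clips them to this range. We first analyze the unclipped game.

\emph{Information.} Observing the cost is equivalent to observing $I_t=\eps\sigma\varphi_t+o_t$. With $I_0=0$,
\[
I_t-\mathbf 1_{\ell\nmid t}\,I_{t'}=\eps\sigma(\varphi_t-\varphi_{t'})+\zeta_t .
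\]
Let $m_s=\mathsf h_\beta(x_{s+1}-x_s)$ for $s\ge1$, and $m_s=0$ for $s\le0$. Stop the game just before the feedback of the first round $t$ with $\sum_{s\le t}m_s>\eps T$. Let $\mathbb P_\pm$ be the laws, given $\sigma=\pm1$, of the stopped transcript including the controller's random seed. By the chain rule,
\[
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=32\eps^2L^2\,\E_+\sum_t(\varphi_t-\varphi_{t'})^2 ,
\]
where the sum runs over the rounds before stopping.

With $j=t-t'$, Jensen's inequality gives $\sum_{s=t'}^{t-1}m_s\ge j\,\mathsf h_\beta((\varphi_t-\varphi_{t'})/j)$. Hence
\[
(\varphi_t-\varphi_{t'})^2\le(4a_0+2j/\beta)\sum_{s=t'}^{t-1}m_s .
\]
Among rounds with $\ell\nmid t$, the length $j$ takes at most $L$ values, all powers of two below $\ell$. Intervals $[t',t)$ of equal length are disjoint. These rounds therefore contribute $O((L+\lambda)\eps T)$ to the sum.

Now consider rounds with $\ell\mid t$. If $\ell\ge\tau$, their intervals are also disjoint, and they contribute $O(\lambda\eps T)$. If $\ell<\tau$, then $\ell\ge\beta^{2/5}T^{1/5}$ and $\lambda\ge(T/\beta^3)^{1/5}$, so $T/\ell\le\alpha^{-2}$. In that case they contribute at most $4a_0^2\alpha^{-2}$. Using $\alpha^3\lambda T=1$, the divergence is $O(c^2)$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/4$.

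\emph{Regret.} Let $E_\pm$ be the event that the game is stopped or $\sum_tg_\pm(x_t)\ge a_1T$. One of $E_+,E_-$ always occurs, so $E_\sigma$ has probability at least $3/8$. In the clipped game it has probability at least $1/4$. Offsets cancel in the regret, and the remaining costs of $M^\sigma$ sum to $O(1)$. Thus
\[
\Reg\ge\sum_tm_t+\eps\sum_tg_\sigma(x_t)-O(1)\ge\min\{1,a_1\}\,\eps T\,\mathbf 1_{E_\sigma}-O(1).
\]
Taking expectations completes the proof.
\end{proof}

Finally, the conditions on the delay in our upper bounds are necessary.

\begin{proposition}\label{prop:threshold}
(a) For every system of controllability index $k$ and every $\tau<k$, each controller can be forced to have expected regret $\Omega(T)-O(1)$.

(b) Let $W=G=1$. For every $k$ and $D\ge1$ there are two systems of index $k$, satisfying our assumptions with $K=0$ and constants depending only on $k$, with the following property. Any controller with $|u_t|\le D$ that is not told the system has expected regret $\Omega(T/D)-O(D)$ on one of them, at delay $\tau=k$.
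\end{proposition}
\begin{proof}
(a) Since $\tau<k$, there are unit vectors $q,e$ with $q^\top\bar A^jB=0$ for all $j<\tau$ and $q^\top\bar A^\tau Be\ne0$. Let $w_t=s_tw$ with independent uniform signs $s_t$. The number $q^\top x_t$ is a function of $x_{t-\tau}$ and the perturbations, so the adversary knows it. Put $g_t^\pm(x)=\mathsf h_1(q^\top(x-x_t(M^\pm)))$. For a uniform sign $\sigma$, use
\[
c_t(x,u)=g_t^\sigma(x)+\tfrac12\big(g_t^{-\sigma}(x_t)-g_t^\sigma(x_t)\big).
\]
The offset is bounded, and the observed cost does not depend on $\sigma$. Hence neither does the trajectory. By convexity, the regret against $M^\sigma$ has mean at least $\sum_t\E\,\mathsf h_1\big(q^\top(x_t(M^+)-x_t(M^-))/2\big)$. For $t\ge\tau+2$, the argument of $\mathsf h_1$ is a linear form in the signs in which $s_{t-\tau-2}$ has a fixed nonzero coefficient. Jensen's inequality, conditionally on that sign, bounds each such term below by a positive constant.

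(b) Let $\mathbf b_1,\dots,\mathbf b_k$ be the standard basis of $\mathbb R^k$. Let $A_0$ be the shift with $A_0\mathbf b_j=\mathbf b_{j+1}$ for $j<k$ and $A_0\mathbf b_k=0$. For $a=\pm1/(8D)$, take
\[
A=A_0+a\,\mathbf b_k\mathbf b_k^\top,\quad B=\mathbf b_1,\quad w_t=\tfrac12\mathbf b_1-a\,\mathbf b_k\mathbf b_k^\top x_t,\quad c_t(x,u)=\tfrac12(\mathbf b_k^\top x-u).
\]
Here $\mathcal C_k=I$. In both systems $x_{t+1}=A_0x_t+(u_t+\frac12)\mathbf b_1$, so the controls have the same law. For $t\ge k$ we have $\mathbf b_k^\top x_t=u_{t-k}+\frac12$, and earlier it is zero. So the adversary has delay $k$, $\|w_t\|\le1$, and $\mathbf b_1^\top w_t\ge1/4$.

Sum the recursion for $x_t-x_t(M)$ over $t$ and use $\mathbf b_k^\top(I-A)^{-1}\mathbf b_1=1/(1-a)$. The regret against $M$ equals
\[
\frac{a}{2(1-a)}\sum_t\big(u_t-u_t(M)\big)+O(D).
\]
Choose the sign of $a$ so that $a\,\E\sum_tu_t\ge0$. The policy whose only nonzero coefficient is $M^{[1]}=-\mathrm{sign}(a)\kappa_M(1-\gamma)\mathbf b_1^\top$ then gives the claim.
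\end{proof}

\section{Conclusions and Open Questions}

For general convex costs under bandit feedback, unknown dynamics do not change the minimax rate once the adversary's delay exceeds the controllability index. For smooth costs the rate falls from $T^{2/3}$ at constant delay to $T^{3/5}$ at delay $T^{1/5}$, and no further. In particular, the $\sqrt T$ rate asked about in \cite{GHH} is not attainable.

Our controllers take $\tau$ and $\beta$ as inputs, and we do not know the price of adapting to them. The optimal dependence on the dimensions and the extension to partially observed systems are also left open.

\begin{thebibliography}{99}
\bibitem{ABHKS} N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade, and K.~Singh. Online control with adversarial disturbances. ICML, 2019.
\bibitem{ADT} R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
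\bibitem{BJLR} A.~Bakhtiari, K.~Jamieson, T.~Lattimore, and L.~Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem{BLE} S.~Bubeck, Y.~T. Lee, and R.~Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
\bibitem{CK} A.~Cassel and T.~Koren. Bandit linear control. NeurIPS, 2020.
\bibitem{DDKP} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
\bibitem{FKM} A.~Flaxman, A.~Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
\bibitem{FHLM} H.~Fokkema, D.~van der Hoeven, T.~Lattimore, and J.~Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
\bibitem{GLH} U.~Ghai, Z.~Lu, and E.~Hazan. Non-convex online learning via algorithmic equivalence. NeurIPS, 2022.
\bibitem{GHH} P.~Gradu, J.~Hallman, and E.~Hazan. Non-stochastic control with bandit feedback. NeurIPS, 2020. arXiv:2008.05523.
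\bibitem{HKS} E.~Hazan, S.~Kakade, and K.~Singh. The nonstochastic control problem. ALT, 2020.
\bibitem{HL} E.~Hazan and Y.~Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.
\bibitem{HZ} L.~He and L.~Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
\bibitem{SSNH} A.~Suggala, Y.~J. Sun, P.~Netrapalli, and E.~Hazan. Second order methods for bandit optimization and control. COLT, 2024.
\bibitem{SL} Y.~J. Sun and Z.~Lu. Tight rates for bandit control beyond quadratics. NeurIPS, 2024.
\bibitem{SNH} Y.~J. Sun, S.~Newman, and E.~Hazan. Optimal rates for bandit nonstochastic control. NeurIPS, 2023.
\bibitem{VTS} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. AISTATS, 2005.
\bibitem{Xu} Y.~Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
\end{thebibliography}

\end{document}
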